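# On the converse of Taylor's formula in second order C-differentiable optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A second order C-differentiable function satisfies Taylor's formula with the generalized Hessian taken at the displaced point. We ask whether this formula, required at every point of an open set, characterizes such functions. In one variable it does. In two variables we construct a strongly convex function with Lipschitz gradient for which the formula holds everywhere, with a remainder smaller than every power. Yet the generalized Newton method, with unit steps and matrices from the B-differential, fails to converge from every starting point other than the minimizer.

A converse does hold in measure, in every dimension: a Taylor remainder of order $\rho+1$, $\rho>1$, gives a gradient remainder of order $(\rho+1)/2$ with an exponentially decaying distribution. For semialgebraic functions this order holds pointwise. Planar examples show that the exponent and the decay are sharp. As a consequence, an inexact generalized Newton method with random base points converges locally, with probability one, to a stationary point with nonsingular generalized Hessians and a Taylor remainder of order $\rho+1$. Its order is $(\rho+1)/2$ up to a factor $\log k$, which cannot be removed in general.

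*AMS classification:* 90C30; 49J52; 49M15

*Keywords:* Second order C-differentiable; Converse Taylor theorem; Semismoothness; Inexact generalized Newton method; Convergence rate

## 1. Introduction

We are concerned with the unconstrained problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is differentiable but its gradient $g=\nabla f$ need not be. The generalized Newton method uses a set $T(x)$ of matrices in place of the Hessian:

*Step 0.* Choose $x_0$ and put $k=0$.

*Step 1.* If $g_k=g(x_k)$ vanishes, stop. Otherwise pick $V_k\in T(x_k)$ and compute

$$x_{k+1}=x_k-V_k^{-1}g_k. \tag{2}$$

*Step 2.* Increase $k$ by one and return to Step 1.

Its local theory goes back to [9, 15], and to [10] for inexact steps. Pu and Zhang [13], building on Qi's C-differential operators [14], singled out the following class of objective functions. By an *operator* on an open set $D$ we mean an upper semicontinuous map from $D$ to the nonempty compact sets of $n\times n$ matrices.

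**Definition 1.1** ([13]). An operator $T$ is a *C2 operator* of $f$ in $D$ if, at each $x\in D$,

$$g(x+d)=g(x)+Vd+o(\|d\|)\quad\text{uniformly in }V\in T(x+d). \tag{3}$$

Then $f$ is called *second order C-differentiable* in $D$. The operator has *degree* $\rho>1$ at $x$ if the remainder at $x$ is $O(\|d\|^\rho)$.

This definition applies Qi's first order notion to the gradient. It is just as natural to expand $f$ itself and require

$$f(x+d)=f(x)+g(x)^{\mathrm T}d+\tfrac12d^{\mathrm T}Vd+o(\|d\|^2)\quad\text{uniformly in }V\in T(x+d), \tag{4}$$

with remainder $O(\|d\|^{\rho+1})$ for degree $\rho$. Do the two definitions give the same functions and the same degrees?

One direction is familiar. Functions with semismooth gradient satisfy (4), and this is used to show that line searches accept the unit step; see [6] and [16, Lemma 3.2]. Pötzl, Schiela and Jaap [11] studied (4) under the name second order semi-smoothness. They showed by an example that (4), for one choice of matrices at one point, does not imply (3) for that choice. Both conditions are assumed in [11, 16].

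A condition at one point does not tie the matrices to the derivatives of $g$. When (4) holds throughout an open set, we shall see that $T$ must be the true Hessian almost everywhere, and that in one variable (3) follows. In particular, (4) excludes the obstruction in Kummer's example [9] of a Lipschitz function of one variable on which Newton's method cycles.

In this paper we determine what (4), holding throughout an open set, implies in several variables. Put

$$q=(\rho+1)/2 .$$

1. Formula (3) always holds in measure. If (4) has degree $\rho$ at $x$, the remainder in (3) exceeds $\lambda r^q$ on at most a fraction $Ce^{-c\lambda}$ of each small ball $\|d\|\le r$. The exponent $q$ and the exponential decay are sharp already for $n=2$.
2. If in addition $f$ is semialgebraic, then (3) holds at $x$ with degree $q$ for Clarke's generalized Hessian. This is sharp for every rational $\rho$ when $n=2$. Thus a cubic Taylor remainder guarantees only degree $3/2$.
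3. Without further assumptions, no positive bound on the remainder in (4) gives (3), or even the convergence of (2). For a strongly convex function on $\mathbb R^2$, iteration (2) with the B-differential can fail from *every* starting point other than the minimizer.
4. Near a stationary point where the matrices are nonsingular and (4) has degree $\rho$, taking the Newton step from a random nearby point restores order $q$, up to a sharp factor $\log k$.

The reason is that (4) controls the second derivative along rays from $x$, whereas (3) also involves the mixed radial and tangential derivatives. Pure second derivatives control mixed ones in $L^p$, by the Calderón–Zygmund inequality. They do not do so in $L^\infty$ [3]. Our nonsemialgebraic examples start from the classical device behind the latter fact, which is to multiply $\xi_1\xi_2$ by a function of $\log\|\xi\|$.

Section 2 contains the basic properties of operators satisfying (4). In Section 3 we prove the converse theorems and their sharpness. Section 4 constructs the functions on which (2) fails. The perturbed method is analyzed in Section 5.

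## 2. Taylor operators

In this section we show that (4) is a property of $f$ alone, and give equivalent forms of it. Norms are Euclidean, $B(x,r)$ is a closed ball, $B_r=B(0,r)$, and $|E|$ is the Lebesgue measure of a set $E$.

**Definition 2.1.** Let $f$ be differentiable in an open set $D$. An operator $T$ whose values consist of symmetric matrices is a *Taylor operator* of $f$ in $D$ if (4) holds at every $x\in D$. It has *degree* $\rho>1$ at $x$ if the remainder at $x$ is $O(\|d\|^{\rho+1})$.

If $g$ is locally Lipschitz, the B-differential $\partial_B^2f(x)$ is the set of limits of $\nabla^2f(y)$ as $y\to x$ through points where $g$ is differentiable. We write $\partial^2f(x)=\operatorname{co}\partial_B^2f(x)$. Both maps are operators.

**Remark 1.** The set $\partial^2f(x)$ is unchanged if the points $y$ must avoid a given null set [5, 17]. Suppose, then, that $\Theta(y,V)$ is continuous, and convex in $V$. If $\Theta(y,\nabla^2f(y))\le0$ almost everywhere in an open set, then $\Theta(y,V)\le0$ for all $y$ in that set and all $V\in\partial^2f(y)$.

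For C2 operators the next result is known; see [13, Proposition 2.4] and [7].

**Proposition 2.2.** *Let $T$ be a Taylor operator or a C2 operator of $f$ in $D$. Then $g$ is locally Lipschitz, $T(x)=\{\nabla^2f(x)\}$ for almost every $x$, and $\partial^2f(x)\subset\operatorname{co}T(x)$ for every $x\in D$. Hence $\partial^2f$ is an operator of the same kind, and has degree $\rho$ wherever $T$ does.*

**Proof.** Take a ball on which all matrices of $T$ have norm at most $M$. In the C2 case the pointwise Lipschitz constant of $g$ is at most $M$ everywhere in this ball, so $g$ is Lipschitz there.

In the Taylor case, every restriction $\varphi$ of $f$ to a line, parametrized by arc length, satisfies

$$\limsup_{h\to0}|\varphi(t+h)+\varphi(t-h)-2\varphi(t)|/h^2\le M .$$

A continuous function whose upper symmetric second derivative is everywhere nonnegative is convex [19, Chapter I, §10]. Thus both $\frac M2\|x\|^2+f$ and $\frac M2\|x\|^2-f$ are convex. By mollification, $g$ is $M$-Lipschitz in the ball.

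For a rational matrix $A$ and a rational $\varepsilon>0$, the set $\{y:\operatorname{dist}(A,T(y))\le\varepsilon\}$ is closed in $D$. Almost every $x$ is a differentiability point of $g$ and a density point of each of these sets that contains it. Fix such an $x$, a matrix $V\in T(x)$, a unit vector $v$ and a rational $\varepsilon>0$. By density there are $d_i\to0$ and $V_i\in T(x+d_i)$ with

$$d_i/\|d_i\|\to v,\qquad \|V_i-V\|\le2\varepsilon .$$

Comparing (4) or (3) with the ordinary expansion at $x$ gives, respectively,

$$|v^{\mathrm T}(V-\nabla^2f(x))v|\le2\varepsilon\quad\text{or}\quad\|(V-\nabla^2f(x))v\|\le2\varepsilon .$$

In the first case both matrices are symmetric. So $V=\nabla^2f(x)$ in either case.

The inclusion now follows from Remark 1 and upper semicontinuity. The last assertion holds because the remainders are affine in $V$. □

Let $g$ be Lipschitz near a fixed point $x$. For $V\in\partial^2f(x+d)$ put

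$$F(d)=f(x+d)-f(x)-g(x)^{\mathrm T}d,\qquad G=\nabla F,$$

$$u(d)=d^{\mathrm T}G(d)-2F(d),\qquad w(d,V)=Vd-G(d). \tag{5}$$

Thus $-w$ is the remainder in (3). Where $G$ is differentiable we write $w(d)=w(d,\nabla^2f(x+d))$, and there $\nabla u(d)=w(d)$. Define also

$$R_1=d^{\mathrm T}w+u,\qquad R_2=d^{\mathrm T}w,\qquad R_3=d^{\mathrm T}w-u. \tag{6}$$

Since $R_1=d^{\mathrm T}Vd-2F$, the remainder in (4) is $-R_1/2$. The quantity $R_3/2$ is the error with which the quadratic model built at $x+d$ predicts $f(x)$.

**Proposition 2.3.** *Let $g$ be Lipschitz on $B(x,r)$. Suppose that, for one index $i$, we have $|R_i|\le\delta\|d\|^2$ for all $\|d\|<r$ and $V\in\partial^2f(x+d)$. Then, for the same $d$ and $V$,*

$$|u(d)|\le\delta\|d\|^2,\qquad |R_j|\le3\delta\|d\|^2\quad(j=1,2,3). \tag{7}$$

**Proof.** For almost every $d$, the map $G$ is differentiable at $td$ for almost every $t\in(0,1)$. The function $v(t)=u(td)$ is Lipschitz and $O(t^2)$. Almost everywhere it satisfies

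$$(tv)'=R_1(td),\qquad v'=R_2(td)/t,\qquad (v/t)'=R_3(td)/t^2 .$$

Integrating the $i$th identity over $(0,1)$ gives the bound on $u(d)$. It extends to all $d$ by continuity. The other bounds follow from (6). □

So (4) says exactly that the quadratic models built near $x$ predict the value $f(x)$ to second order. Propositions 2.2 and 2.3, applied to $R_2$, also give the following result.

**Corollary 2.4.** *If $f$ has a C2 operator in $D$ (of degree $\rho$ at $x$), then it has a Taylor operator in $D$ (of degree $\rho$ at $x$). For $n=1$ the converse holds.*

## 3. Converse theorems

In this section we estimate the whole vector $w$ from the scalar $R_1$. We use the Calderón–Zygmund inequality in the form

$$\|\partial_i\partial_j\psi\|_{L^p}\le C_n\,p\,\|\Delta\psi\|_{L^p},\qquad 2\le p<\infty, \tag{8}$$

for compactly supported $\psi\in W^{2,p}(\mathbb R^n)$. This is [8, Theorem 5.3.3] applied to the second order Riesz transforms.

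**Theorem 3.1.** *Let $g$ be $M$-Lipschitz on $B(x,2r)$. Suppose that $|R_1|\le\delta\|d\|^2$ for all $\|d\|<2r$ and $V\in\partial^2f(x+d)$, where $0<\delta\le M$. Then, for every $\lambda>0$,*

$$\bigl|\{d\in B_r:\|w(d)\|>\lambda\sqrt{M\delta}\,\|d\|\}\bigr|\le Ce^{-c\lambda}|B_r|, \tag{9}$$

*where $C,c>0$ depend only on $n$.*

**Proof.** For $n=1$ use (7). Let $n\ge2$, and let $C$ denote varying constants that depend only on $n$. We first take $r=1$ and estimate $w$ on the shell $A=\{1/2\le\|d\|\le1\}$.

Put $a=1/(4\sqrt n)$. The shell is covered by a number of rotated copies of

$$K=\{t(1,y):1/3\le t\le1,\ y\in[-a,a]^{n-1}\}$$

that depends only on $n$. It therefore suffices to work on $K$.

For $1/4\le t\le3/2$ and $y\in[-2a,2a]^{n-1}$, the point $d=t(1,y)$ has norm less than $2$. Define $\phi(t,y)=F(d)/t^2$. This function has a Lipschitz gradient, and

$$\phi_t=\frac{u}{t^3},\qquad \phi_{y_j}=\frac{G_{j+1}}{t},\qquad \phi_{tt}=\frac{R_2-3u}{t^4},\qquad \phi_{ty_j}=\frac{w_{j+1}}{t^2}, \tag{10}$$

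the last two identities holding almost everywhere. By (7), $|\phi_t|+|\phi_{tt}|\le C\delta$. Also, $\nabla_y\phi$ is $M$-Lipschitz in $y$.

We rescale $y$ so that all pure second derivatives become $O(\delta)$. Let $N=\lceil\sqrt{M/\delta}\,\rceil$ and $\ell=a/N$, so that

$$\ell^2M\le\delta,\qquad \delta/\ell\le C\sqrt{M\delta}. \tag{11}$$

Divide $[-a,a]^{n-1}$ into $N^{n-1}$ cubes of side $2\ell$. For the cube with center $\bar y$, put

$$\Phi(t,z)=\phi(t,\bar y+\ell z)-\phi(1,\bar y)-\ell z^{\mathrm T}\nabla_y\phi(1,\bar y)$$

on $Q'=[1/4,3/2]\times[-2,2]^{n-1}$. Then $|\Phi_t|+|\Phi_{tt}|\le C\delta$, and $\nabla_z\Phi$ is $\delta$-Lipschitz in $z$.

It follows that $|\Phi(1,z)|\le C\delta$. Integrating in $t$ gives $|\Phi|\le C\delta$ on $Q'$. Comparing $\Phi_{z_j}$ with a difference quotient of step one then gives $|\Phi_{z_j}|\le C\delta$.

Fix a smooth function $\zeta$, supported in the interior of $Q'$ and equal to one on $Q=[1/3,1]\times[-1,1]^{n-1}$. The preceding bounds give $|\Delta(\zeta\Phi)|\le C\delta$. Hence, by (8),

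$$\|\Phi_{tz_j}\|_{L^p(Q)}\le Cp\delta .$$

Now $\Phi_{tz_j}=\ell w_{j+1}/t^2$. We use (11) and sum the $p$th powers over the cubes, noting that $\mathrm dy=\ell^{n-1}\mathrm dz$ and $N\ell=a$. This gives

$$\|w_{j+1}\|_{L^p(K)}\le Cp\sqrt{M\delta},\qquad j=1,\dots,n-1 .$$

The same estimate holds for $w_1$, because $t(w_1+\sum_jy_jw_{j+1})=R_2$ and $|R_2|\le3\delta\le3\sqrt{M\delta}$ up to a bounded factor on $K$. We have proved

$$\|w\|_{L^p(A)}\le C_0\,p\sqrt{M\delta},\qquad p\ge2, \tag{12}$$

with $C_0$ depending only on $n$.

By Chebyshev's inequality, the part of $A$ where $\|w(d)\|>\lambda\sqrt{M\delta}\|d\|$ has measure at most $(2C_0p/\lambda)^p$. If $p=\lambda/(2eC_0)$ is at least $2$, this choice gives the bound $e^{-p}$. For smaller $\lambda$, a bound $Ce^{-c\lambda}$ is trivial.

For general $r$, apply this result to $F(sd)/s^2$ with $s=2^{-i}r$, $i\ge0$. This scaling preserves $M$, $\delta$ and $\|w\|/\|d\|$. Summing over the shells gives (9). □

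**Corollary 3.2.** *Let $f$ have a Taylor operator in $D$, and let $x\in D$. For every $\varepsilon>0$,*

$$|\{d\in B_r:\|w(d)\|>\varepsilon\|d\|\}|=o(|B_r|)\quad\text{as }r\to0. \tag{13}$$

*If the operator has degree $\rho$ at $x$, there is $c_1>0$ such that, for all small $r$ and all $\lambda>0$,*

$$|\{d\in B_r:\|w(d)\|>\lambda r^q\}|\le Ce^{-c_1\lambda}|B_r|. \tag{14}$$

**Proof.** By Proposition 2.2 we may apply Theorem 3.1 with $\delta\to0$ as $r\to0$. In the second case we may take $\delta$ to be a constant multiple of $r^{\rho-1}$. □

Since $\|w\|\le2Mr$ on $B_r$, estimate (14) has content only for $\lambda=O(r^{1-q})$. The next example shows that it is sharp, up to constants, for $\lambda$ up to this order.

**Proposition 3.3.** *For every $\rho>1$ there is a function $f$ on $\mathbb R^2$, smooth outside $x=0$ and with locally Lipschitz gradient, having the following properties.*

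1. *$\partial^2f$ is a Taylor operator, of degree $\rho$ at $0$. Near $0$ its matrices have eigenvalues in $[1/2,2]$.*
2. *$g(d)=d+o(\|d\|)$, and $w(d)\ne0$ for $d\neq0$.*
3. *There is $c_2>0$ such that, for all large $j$, every quarter $S$ of the annulus $A_j=\{e^{-j-1}\le\|d\|\le e^{-j}\}$, and all $3\le s\le e^{j(q-1)}$,*

$$|\{d\in S:\|w(d)\|\ge c_2\,s\,e^{-jq}\}|\ge c_2e^{-2s}|S|. \tag{15}$$

**Proof.** Let $\chi(\tau,z)$ be smooth, equal to one on $B_{1/4}$ and supported in the interior of $B_{1/2}$. For $m\ge1$ put

$$\sigma=\tau^2+z^2+e^{-2m},\qquad P=\tau z\log\sigma,\qquad \Psi^m=\chi P,$$

and extend $\Psi^m$ with period $2\pi$ in $z$. We have

$$P_{\tau\tau}=\frac{6\tau z}{\sigma}-\frac{4\tau^3z}{\sigma^2},\qquad P_{\tau z}=\log\sigma+\frac{2(\tau^2+z^2)}{\sigma}-\frac{4\tau^2z^2}{\sigma^2}, \tag{16}$$

and a symmetric formula for $P_{zz}$. Thus $\Psi^m$, $\nabla\Psi^m$, $\Psi^m_{\tau\tau}$, $\Psi^m_{zz}$ and $\Psi^m_{\tau z}/m$ are bounded uniformly in $m$.

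Use polar coordinates $(r,\theta)$ and put $t=\log r$. On $A_j$, $j\ge1$, let

$$m_j=\lceil e^{j(q-1)}\rceil,\qquad \phi(t,\theta)=m_j^{-2}\,\Psi^{m_j}(t+j+\tfrac12,\ m_j\theta).$$

Let $\phi=0$ for $r\ge e^{-1}$. For a small $\varepsilon>0$ define

$$f=\tfrac12r^2+r^{\rho+1}+\varepsilon r^2\phi,\qquad f(0)=0 .$$

In the polar frame, the gradient of $r^2\phi$ is $r(2\phi+\phi_t,\phi_\theta)=o(r)$. Its Hessian is

$$\begin{pmatrix}2\phi+3\phi_t+\phi_{tt}&\phi_\theta+\phi_{t\theta}\\ \phi_\theta+\phi_{t\theta}&2\phi+\phi_t+\phi_{\theta\theta}\end{pmatrix},$$

which is bounded. Both $\phi_t$ and $\phi_{tt}$ are $O(m_j^{-2})=O(r^{\rho-1})$. Hence, for small $\varepsilon$,

$$R_1=(\rho^2+\rho-2)r^{\rho+1}+\varepsilon r^2(3\phi_t+\phi_{tt})=O(r^{\rho+1}),$$

$$R_2=(\rho^2-1)r^{\rho+1}+\varepsilon r^2(2\phi_t+\phi_{tt})>0 .$$

This proves properties 1 and 2.

The tangential component of $w$ is $\varepsilon r\phi_{t\theta}=\varepsilon r\Psi^{m_j}_{\tau z}/m_j$. If $3\le s\le m_j$ and $\tau^2+z^2\le e^{-2s}$, then (16) gives

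$$\Psi^{m_j}_{\tau z}\le-2s+\log2+2\le-s .$$

At these points $\|w\|\ge\varepsilon s e^{-jq}/(2e)$. In each period they occupy area $\pi e^{-2s}/m_j$ in the variables $(t,\theta)$. For large $j$, every quarter of $A_j$ contains at least $m_j/8$ complete periods. This proves (15). □

Taking $s=e^{j(q-1)}$ shows that $w\ne o(\|d\|)$. By Proposition 2.2, this $f$ has no C2 operator in any neighborhood of $0$.

Locally Lipschitz semialgebraic maps are known to be semismooth with some positive order [1]. For gradients, Theorem 3.1 gives the order that a Taylor remainder guarantees. We use the standard fact that a positive semialgebraic function of $r$ is asymptotic, as $r\downarrow0$, to $ar^\alpha$ for some $a>0$ and rational $\alpha$ (see [4]).

**Theorem 3.4.** *Let $f$ be semialgebraic and have a Taylor operator in $D$, of degree $\rho$ at $x$. Then*

$$g(x+d)=g(x)+Vd+O(\|d\|^{(\rho+1)/2})\quad\text{uniformly in }V\in\partial^2f(x+d). \tag{17}$$

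*For $n=2$ and every rational $\rho>1$, the exponent cannot be increased.*

**Proof.** Let $\Omega$ be the set of points of a small punctured ball around $0$ near which $F$ is $C^2$. This set is open, semialgebraic and of full measure in the ball.

Fix a rational $p\in(1,q)$. Suppose that $0$ lies in the closure of the open semialgebraic set

$$S=\{d\in\Omega:\|w(d)\|>\|d\|^p\}.$$

Then $S$ meets every small sphere around $0$. Let $\beta(r)$ be the supremum of the radii of the balls contained in $S\cap\{r/2<\|d\|<r\}$. This is a positive semialgebraic function for small $r$. But (14), with $\lambda=2^{-p}r^{p-q}$, gives

$$\beta(r)^n\le Cr^n\exp(-c_12^{-p}r^{p-q}),$$

which is impossible.

Consequently the semialgebraic function $m(r)=\sup\{\|w(d)\|:d\in\Omega\cap B_r\}$ is $O(r^p)$ for every $p<q$. Either it vanishes for small $r$, or $m(r)\sim ar^\alpha$ with $\alpha\ge q$. Remark 1 now gives (17).

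For sharpness take

$$f(\xi)=\frac{|\xi_1|^{4q}}{\xi_2^2+|\xi_1|^{2q}},\qquad f(0)=0 .$$

This function is even in $\xi_1$ and $C^2$ outside $0$. For $\xi_1>0$ it equals $\xi_1^{2q}\psi(s)$, where $s=\xi_2/\xi_1^q$ and $\psi(s)=1/(1+s^2)$. Its second derivatives have the form

$$f_{11}=\xi_1^{2q-2}\psi_1(s),\qquad f_{12}=\xi_1^{q-1}\psi_2(s),\qquad f_{22}=\psi_3(s),$$

with $\psi_i(s)=O(1/(1+s^2))$. So $g$ is locally Lipschitz, $g(0)=0$, and at $x=0$ we have $R_1=O(|\xi_1|^{2q})=O(\|\xi\|^{\rho+1})$. On the other hand,

$$w_2=(q-1)\,\xi_1^q\,\bigl(\psi'(s)-s\psi''(s)\bigr),$$

which equals $-(q-1)\xi_1^q$ on the curve $s=1$. □

## 4. Failure of the generalized Newton method

By Theorem 3.1, the points at which the Newton step is poor form a very small set. In this section we show that the iteration can nevertheless be led into that set.

By a *spline* we mean a $C^1$ function on $\mathbb R^2$ which is a polynomial of degree at most two on each of finitely many closed convex polygons, possibly unbounded, that have nonempty interiors and cover the plane. Sums of splines are splines. For a spline $f$, the set $\partial_B^2f(x)$ consists of the Hessians of the pieces containing $x$. If these are positive definite, a step (2) leads to the minimizer of the corresponding quadratic polynomial.

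Put $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

**Lemma 4.1.** *There is a spline $\sigma$, supported in the open unit disc, with $\sigma(\xi)=\xi_1$ on $B_{1/2}$. For every $\varepsilon>0$ there is a spline $\beta$, supported in the open unit disc, such that $\beta(\xi)=\xi_1\xi_2$ near $0$ and*

$$\operatorname{dist}\bigl(\nabla^2\beta,\{tJ:0\le t\le1\}\bigr)\le\varepsilon\quad\text{almost everywhere}. \tag{18}$$

**Proof.** Tile the plane by equilateral triangles of side $h$, and divide each into six by its medians. By Powell and Sabin [12], there is a $C^1$ piecewise quadratic function on this subdivision with prescribed values and gradients at the original vertices. On each original triangle it is uniquely determined by the data at its three vertices. In particular, this interpolation reproduces quadratics.

Interpolate a smooth compactly supported function $\varphi$. Subtracting a quadratic Taylor polynomial on each triangle and scaling shows that the error in the Hessian is $O(h)$, uniformly. It therefore suffices to find smooth functions with the stated properties and some margin.

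For $\sigma$, multiply $\xi_1$ by a cutoff equal to one on $B_{2/3}$ and supported in $B_{3/4}$. For $\beta$, take a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,-1]$ and to zero on $[0,\infty)$, and put

$$\varphi(\xi)=\xi_1\xi_2\,\chi(\gamma\log(2\|\xi\|)).$$

Then $\nabla^2\varphi=\chi J+O(\gamma)$ uniformly as $\gamma\downarrow0$. □

Identify $\mathbb R^2$ with $\mathbb C$. For $0<b\le1/\sqrt3$ put

$$\mu=\frac{-b^2+\mathrm ib}{1-b^2}. \tag{19}$$

Then $b<|\mu|\le1$, and $\mu=e^{2\pi\mathrm i/3}$ when $b=1/\sqrt3$. The next lemma moves the minimizer of a quadratic slightly and prescribes the Newton sequence that starts at the old minimizer.

**Lemma 4.2.** *Let $0<b\le1/\sqrt3$, $z\in\mathbb R^2$ and $r>0$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing. There are a spline $h$ supported in the interior of $B(z,r)$, a disc $B(z',r')\subset B(z,r/4)$, and an integer $N\ge3$ with $\|z-z'\|\ge2^{1-N}$, such that the following hold for $\hat f(x)=\frac12\|x-z\|^2+h(x)$.*

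1. *$\hat f(x)=\frac12\|x-z'\|^2+\text{const}$ on $B(z',r')$, and $\|\nabla^2h\|\le b+\frac1{100}$ almost everywhere.*
2. *Put $p_l=z'+\mu^l(z-z')$, so that $p_0=z$. For $0\le l\le N$ we have $p_l\in B(z,r/4)$ and $\|p_l-z'\|\ge2r'$. The function $\hat f$ is quadratic near $p_l$, and its Newton step from $p_l$ leads to $p_{l+1}$.*
3. *For all $y\in B(z',r')$ and almost every $x$,*

$$\bigl|h(x)-h(y)-\nabla h(y)^{\mathrm T}(x-y)-\tfrac12(x-y)^{\mathrm T}\nabla^2h(x)(x-y)\bigr|\le\omega(\|x-y\|)\|x-y\|^2. \tag{20}$$

*These properties persist when $r'$ is decreased.*

**Proof.** Put $h_0(x)=-ar\,\sigma((x-z)/r)$. Choose $0<a\le r/16$ so small that

$$\|\nabla^2h_0\|\le\min\{1/100,\ \omega(r/4)/2\}. \tag{21}$$

On $B(z,r/2)$ the function $h_0$ is affine, and there

$$\tfrac12\|x-z\|^2+h_0(x)=\tfrac12\|x-z'\|^2+\text{const},\qquad z'=z+(a,0).$$

Choose $N\ge3$ with $a\ge2^{1-N}$. Put $m=a|\mu|^N$, and let $\mathcal P$ be the set of distinct points among $p_0,\dots,p_N$. For $p\in\mathcal P$, let $U_p$ be the rotation taking $(1,0)$ to the direction of $p-z'$. Define

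$$h_p(x)=b\,\ell^2\beta\bigl(U_p^{\mathrm T}(x-p)/\ell\bigr),\qquad h=h_0+\sum_{p\in\mathcal P}h_p .$$

Here $\beta$ satisfies (18). We choose $\varepsilon\le1/100$ and $\ell,r'\le m/4$ so small that the discs $B(p,\ell)$ are disjoint and

$$4\ell^2/m^2+\varepsilon+2(\ell+r')/m\le\omega(m/2)/2. \tag{22}$$

These discs miss $B(z',r')$, and they and $B(z',r')$ lie in $B(z,r/4)$. Property 1 follows.

In the frame $U_p$, the gradient of $\hat f$ at $p$ is $\|p-z'\|(1,0)$, and its Hessian near $p$ is $I+bJ$. In this frame the next Newton iterate $p^+$ therefore satisfies

$$p^+-z'=\|p-z'\|\Bigl[(1,0)-\frac{(1,-b)}{1-b^2}\Bigr]=\|p-z'\|\,\frac{(-b^2,b)}{1-b^2}.$$

Thus $p^+-z'=\mu(p-z')$, which proves property 2.

The expression inside the absolute value in (20) is linear in $h$. For $h_0$ it vanishes if $\|x-y\|<r/4$. Otherwise, by (21), its modulus is at most half the right side of (20).

Each $h_p$ vanishes near $y$, so it contributes only if $x\in B(p,\ell)$. This happens for at most one $p$. In that case $\|x-y\|\ge m/2$ and $|h_p(x)|\le\ell^2$. The unit vector $v=U_p^{\mathrm T}(x-y)/\|x-y\|$ satisfies

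$$|v_2|\le2(\ell+r')/m,\qquad |v^{\mathrm T}\nabla^2\beta\,v|\le\varepsilon+2|v_2|,$$

the second inequality by (18). So the contribution is at most $\|x-y\|^2$ times the left side of (22). This proves (20). □

**Theorem 4.3.** *Let $\omega:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $\omega(t)\to0$ as $t\to0$. For each of the assertions* (a) *and* (b) *below, there is a strongly convex function $f$ on $\mathbb R^2$, with Lipschitz gradient and minimizer $x_*$, that satisfies this assertion and has the following property. At every $x\ne x_*$ the remainder in* (4)*, with $T=\partial^2f$, vanishes for small $d$, while*

$$\bigl|f(x_*+d)-f(x_*)-\tfrac12d^{\mathrm T}Vd\bigr|\le\omega(\|d\|)\|d\|^2,\qquad d\ne0,\ V\in\partial^2f(x_*+d). \tag{23}$$

*In both assertions, $\{x_k\}$ is any sequence* (2) *with $x_0\ne x_*$ and $V_k\in\partial_B^2f(x_k)$.*

(a) *All matrices of $\partial^2f$ have eigenvalues in $[2/5,8/5]$. The sequence $\{x_k\}$ takes only finitely many values, none equal to $x_*$, and does not converge.*

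(b) *All matrices of $\partial^2f$ have eigenvalues in $[8/9,10/9]$. The sequence $\{x_k\}$ converges to $x_*$, but $\limsup_k\|x_k-x_*\|^{1/k}\ge1/20$.*

**Proof.** Take $b=1/\sqrt3$ for (a) and $b=1/10$ for (b). Start with $f_0=\frac12\|x\|^2$, $z_0=0$ and $r_0=1$.

Suppose that $f_j$ is a spline with $\|\nabla^2f_j-I\|\le b+\frac1{100}$, equal to $\frac12\|x-z_j\|^2+\text{const}$ on $D_j=B(z_j,r_j)$. Let $Z_j$ be the finite set of minimizers of its quadratic polynomials. Decrease $r_j$ so that

$$Z_j\cap D_j=\{z_j\}. \tag{24}$$

Apply Lemma 4.2 to $z_j$, $r_j$ and $2^{-j-1}\omega$. Call the resulting spline $h^j$, and put

$$f_{j+1}=f_j+h^j,\qquad z_{j+1}=z',\qquad r_{j+1}=r'.$$

The induction hypothesis then holds for $j+1$.

The discs $D_j$ shrink geometrically to a point $x_*$, which is interior to each of them. Since $|h^j|\le r_j^2$ and $\|\nabla h^j\|\le r_j$, the functions $f_j$ and their gradients converge uniformly. The limit $f$ has the following properties:

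- $g(x)-x$ is Lipschitz with constant $b+\frac1{100}$, which gives the eigenvalue bounds;
- $g(x_*)=\lim\nabla f_j(z_j)=0$;
- $f=f_j$ outside $D_j$.

Near any $x\ne x_*$, the function $f$ agrees with a spline. For small $d$, every piece containing $x+d$ also contains $x$, so the remainder in (4) vanishes. At $x_*$ the remainder of $f_0$ is zero. Summing (20) over $j$ with $y=x_*$ gives (23) almost everywhere, and Remark 1 gives it everywhere.

Now let $x_0\ne x_*$, and take any $j$ with $x_0\notin D_j$. As long as $x_k\notin D_j$, we have $x_{k+1}\in Z_j$. By (24) there are only two possibilities.

*Case 1.* The sequence stays in the finite set $\{x_0\}\cup(Z_j\setminus D_j)$.

*Case 2.* The sequence first enters $D_j$ at $z_j$. The points $p_0=z_j,p_1,\dots,p_N$ of stage $j$ lie in the interior of $D_j$ and outside $D_{j+1}$. There $f$ differs from the function $\hat f$ of that stage by a constant. So the following iterates are $p_1,\dots,p_{N+1}$.

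If $b=1/\sqrt3$, then $p_3=p_0$, and Case 2 ends in a cycle of length three. In both cases the sequence takes finitely many values and avoids $x_*$. It is never stationary, since $g$ vanishes only at $x_*$. This proves (a).

Let $b=1/10$, and write $\delta_k=\|x_k-x_*\|$. Then

$$\delta_{k+1}\le\|V_k^{-1}\|\,\|V_k(x_k-x_*)-g_k\|\le\tfrac98\cdot\tfrac29\,\delta_k=\tfrac14\delta_k. \tag{25}$$

So $x_k\to x_*$, and Case 2 occurs for every large $j$. For each such $j$ there is $k\ge N$ with $x_k=p_N$, and

$$\delta_k\ge\tfrac12\|p_N-z_{j+1}\|=\tfrac12|\mu|^N\|z_j-z_{j+1}\|\ge20^{-N}\ge20^{-k}.$$

Different $j$ give different $k$, because $p_N\in D_j\setminus D_{j+1}$. This proves (b). □

**Remark 2.** With $\omega(t)=e^{-1/t}$, both $\partial_B^2f$ and $\partial^2f$ are Taylor operators of every degree at every point. Adding a positive definite quadratic in $n-2$ further variables gives examples in $\mathbb R^n$. For these, the conclusions hold for all starting points outside an affine subspace of codimension two.

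**Remark 3.** The usual acceptance tests do not remove the slow convergence in (b). By (25), the step $s_k=x_{k+1}-x_k$ satisfies

$$f(x_k)-f(x_{k+1})\ge\tfrac49\delta_k^2-\tfrac59\delta_{k+1}^2\ge\tfrac25\delta_k^2,\qquad -g_k^{\mathrm T}s_k\le\tfrac75\delta_k^2 .$$

So every unit step passes the Armijo test with any constant at most $1/4$. Algorithm 5.1 of [13] asks only for a decrease of order $\|g_k\|^2\|s_k\|$. With exact solves, $T=\partial_B^2f$ and a starting point near $x_*$, it therefore generates the same sequences.

## 5. A perturbed method and its convergence properties

In this section we use Corollary 3.2 to recover fast convergence. The step is taken from a random point near the current iterate. Evaluating derivatives at such points is an idea familiar from gradient sampling [2].

**Algorithm 5.1** (*Perturbed inexact generalized Newton algorithm*).

*Step 0.* Choose $x_0$ and put $k=0$.

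*Step 1.* If $g_k=0$, stop. Otherwise draw $y_k$ uniformly from $B(x_k,\|g_k\|)$, conditionally on the past.

*Step 2.* Pick $V_k\in T(y_k)$ and find $s_k$ such that

$$V_ks_k=-g(y_k)+r_k,\qquad \|r_k\|\le\eta_k\|g(y_k)\|. \tag{26}$$

*Step 3.* Put $\hat x_k=y_k+s_k$. If $\|g(\hat x_k)\|\le\frac12\|g_k\|$, accept $x_{k+1}=\hat x_k$. Otherwise put $x_{k+1}=x_k$. Increase $k$ by one and return to Step 1.

All choices are assumed measurable, and $\mathcal F_k$ denotes the history before $y_k$ is drawn. If the algorithm stops, we continue the sequence as a constant and count the remaining steps as accepted. Again $\delta_k=\|x_k-x_*\|$.

**Lemma 5.2.** *Let $T$ be a Taylor operator of $f$ in $D$. Let $x_*\in D$ satisfy $g(x_*)=0$, and let all matrices in $T(x_*)$ be nonsingular. Then there are $M\ge1$ and a neighborhood of $x_*$ in which $g$ is $M$-Lipschitz, all $V\in T(x)$ satisfy $\|V\|\le M$ and $\|V^{-1}\|\le M$, and*

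$$\|g(x)\|\ge\|x-x_*\|/(2M). \tag{27}$$

**Proof.** The first assertions follow from upper semicontinuity and Proposition 2.2.

Put $\varepsilon=1/(8M^2)$ and $t=\|x-x_*\|$. The ball $B(x,\varepsilon t)$ occupies a fixed fraction of $B(x_*,2t)$. By (13) and Proposition 2.2, for small $t$ it contains a point $y$ with

$$\|V(y-x_*)-g(y)\|\le\varepsilon\|y-x_*\|,\qquad V\in T(y).$$

Hence

$$\|g(x)\|\ge\|g(y)\|-M\varepsilon t\ge\bigl[(1/M-\varepsilon)(1-\varepsilon)-M\varepsilon\bigr]t\ge t/(2M).\qquad\square$$

**Theorem 5.3.** *In addition to the assumptions of Lemma 5.2, let $T$ have degree $\rho$ at $x_*$. Let $\eta_k\le K\|g_k\|^{(\rho-1)/2}$ for a constant $K$. If $x_0$ is sufficiently close to $x_*$, then Algorithm 5.1 is well defined. With probability one, $x_k\to x_*$ and*

$$\|x_{k+1}-x_*\|\le C_*(\log k)\,\|x_k-x_*\|^{(\rho+1)/2}\quad\text{for all large }k, \tag{28}$$

*where $C_*$ is a nonrandom constant.*

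**Proof.** For small $\delta_k$ we have $\|y_k-x_*\|\le(1+M)\delta_k$ and

$$V_k(\hat x_k-x_*)=\bigl[V_k(y_k-x_*)-g(y_k)\bigr]+r_k,\qquad \|r_k\|=O(\delta_k^q). \tag{29}$$

In particular $\|\hat x_k-x_*\|=O(\delta_k)$, with a nonrandom constant. The norms $\|g_k\|$ do not increase. By induction and (27), if $\delta_0$ is small then all points used stay in the neighborhood of Lemma 5.2, and $\delta_k\le2M^2\delta_0$ for all $k$.

By Proposition 2.2, the bracket in (29) equals $w(y_k-x_*)$ with probability one. By (27), the sampling ball occupies a fraction at least $(2M(1+M))^{-n}$ of $B(x_*,(1+M)\delta_k)$. Thus (14) and (29) give constants $C_3,c_3>0$ such that

$$\mathbb P\bigl(\|\hat x_k-x_*\|>\lambda\delta_k^q\mid\mathcal F_k\bigr)\le C_3e^{-c_3\lambda},\qquad\lambda>0. \tag{30}$$

The trial point is accepted whenever $\|\hat x_k-x_*\|\le\delta_k/(4M^2)$. For small $\delta_0$, (30) shows that each step is accepted with conditional probability at least $1/2$. By Azuma's inequality and the Borel–Cantelli lemma [18], almost surely at least $k/3$ of the first $k$ steps are accepted for all large $k$. Then

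$$\delta_k\le2M\,2^{-k/3}\|g_0\|. \tag{31}$$

Now take $\lambda=C_*\log k$ in (30), with $C_*=2/c_3$. The resulting probabilities are summable. So, almost surely,

$$\|\hat x_k-x_*\|\le C_*(\log k)\,\delta_k^q$$

for all large $k$. By (31), $(\log k)\delta_k^{q-1}\to0$. Hence all trial points are eventually accepted, and (28) follows. □

For this algorithm, neither the exponent nor the logarithm in (28) can be improved.

**Theorem 5.4.** *Apply Algorithm 5.1 to the function of Proposition 3.3, with $T=\partial^2f$, $\eta_k=0$ and $x_0\ne0$ sufficiently close to $x_*=0$. With probability one, the algorithm does not stop and*

$$0<\limsup_{k\to\infty}\frac{\|x_{k+1}\|}{(\log k)\,\|x_k\|^{(\rho+1)/2}}<\infty. \tag{32}$$

**Proof.** Theorem 5.3 applies and gives the upper bound. Almost surely $\hat x_k=V_k^{-1}w(y_k)$, so $\|\hat x_k\|\ge\|w(y_k)\|/2>0$. Thus the algorithm does not stop.

Consider the points $y$ with $e^{-2}\delta_k\le\|y\|\le\delta_k$ whose angle with $x_k$ is at most $\pi/4$. They satisfy

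$$\|y-x_k\|^2\le\max_{e^{-2}\le t\le1}(1+t^2-\sqrt2\,t)\,\delta_k^2<0.83\,\delta_k^2 .$$

Since $g(d)=d+o(\|d\|)$, they lie in the sampling ball when $\delta_0$ is small. This ball therefore contains a quarter of an annulus $A_j$ with $e^{-1}\delta_k\le e^{-j}\le\delta_k$, and that quarter occupies at least a fixed fraction of it.

Apply (15) with $s=\frac12\log k$. We obtain a constant $c_4>0$ such that

$$\mathbb P\bigl(\|\hat x_k\|\ge c_4(\log k)\,\delta_k^q\mid\mathcal F_k\bigr)\ge c_4/k \tag{33}$$

whenever $3\le\frac12\log k\le\delta_k^{1-q}$. By (31), this condition holds almost surely for all large $k$.

The conditional probabilities in (33) thus have a divergent sum almost surely. By Lévy's extension of the Borel–Cantelli lemma [18, §12.15], the events in (33) occur infinitely often. Since $x_{k+1}=\hat x_k$ for all large $k$, the lower bound in (32) follows. □
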